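# A short proof of the relation between Levitin–Polyak well-posedness in the set and scalar sense

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given of the theorem of Gupta and Srivastava relating two notions of Levitin–Polyak (LP) well-posedness of a set optimization problem. The objective map is assumed to have cone-closed values at the minimal solutions. It is shown that LP well-posedness in the scalar sense implies LP well-posedness in the set sense. The converse is proved when the minimal solution set is compact and all minimal solutions have equivalent values. One identity between sets replaces the scalarization results used in the original proof, and no cone-properness assumption is needed.

**Keywords** Set optimization · Levitin–Polyak well-posedness · Scalarization · Oriented distance function

**Mathematics Subject Classification** 49J53 · 49K40 · 90C31 · 90C48

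## 1 Introduction

In set optimization the objective map takes sets as values. Under the set criterion of Kuroiwa [8], these values are compared as whole sets by a quasiorder. An account of the theory and its applications can be found in [6].

Well-posedness asks that points which are nearly optimal in value be near the solution set. For scalar problems the notion is due to Tykhonov [11]. Levitin and Polyak [9] also admitted minimizing sequences that are only asymptotically feasible. Chatterjee and Lalitha [1] related a vectorial and a scalar form of LP well-posedness in vector optimization. For set optimization, well-posedness was studied by Zhang et al. [14], and LP well-posedness by Khoshkhabar-amiranloo [7], Vui et al. [12] and, for parametric problems, Peng et al. [10].

Gupta and Srivastava [3] defined LP well-posedness in a set sense and in a scalar sense, for ordering cones whose interior may be empty. Their Theorem 3.1 assumes that the minimal solution set is compact and that the objective values on it are cone-proper and cone-closed. It states that the scalar notion implies the set notion, and that the converse holds if all minimal solutions have equivalent values. Their proof, the only one known to us, rests on two results imported from [2] and restated as Lemma 2.1 and Theorem 2.2 of [3]. The first describes sublevel sets of the generalized oriented distance function. The second is a scalarization theorem for minimal solutions with cone-proper, cone-closed values.

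In this paper we prove the theorem from the definitions alone. The main observation is that, at a minimal solution with cone-closed value, the scalarized objective is constant on the feasible points where it is nonpositive. This follows from one set identity, and it determines the scalar minimizers without finding the optimal value. Both implications then follow from a single statement about cluster points. Cone-properness is not used, and compactness is used only for the converse.

The theorem and the two notions belong to [3], where the compactness argument for the converse also appears in a longer form. Lemma 3.1 below sharpens the scalarization theorem of [2] as it is stated in [3]. The general idea of characterizing minimal solutions through order representing and order preserving functions is developed by Gutiérrez et al. [4]. None of these results is used in our proofs.

## 2 Preliminaries

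Let $X$ and $Y$ be real normed spaces and let $L\subseteq Y$ be a closed convex cone, so that $0\in L$ and $L+L=L$. We write $B(0,\epsilon)$ for the open ball in $X$, $\bar B$ for the closed unit ball in $Y$, and $M^c$ for the complement of $M$. Further, $d(y,M)=\inf_{m\in M}\|y-m\|$, with $d(y,\emptyset)=+\infty$. Sums and differences of sets are taken elementwise. A cluster point of a sequence is the limit of a subsequence.

For nonempty $M,N\subseteq Y$, the upper set-relation [8] is
$$M\preccurlyeq^u_L N\iff M\subseteq N-L\iff M-L\subseteq N-L .$$
It is reflexive and transitive. We write $M\sim^u N$ when it holds in both directions, that is, when $M-L=N-L$. The set $M$ is called $(-L)$-closed if $M-L$ is closed, and $(-L)$-proper if $M-L\ne Y$.

**Definition 2.1** [5,13] For nonempty $M,N\subseteq Y$ and $y\in Y$, the oriented distance and its generalization are
$$\Delta_M(y)=d(y,M)-d(y,M^c),\qquad \mathcal D_M(N)=\sup_{y\in N}\Delta_M(y).$$

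If $y\in M$ then $\Delta_M(y)\le 0=d(y,M)$, and otherwise $\Delta_M(y)=d(y,M)$. Hence, for every $\epsilon\ge0$,
$$\mathcal D_M(N)\le\epsilon\iff d(y,M)\le\epsilon\ \text{ for all } y\in N. \tag{1}$$

Let $F:X\rightrightarrows Y$ and let $A\subseteq X$ be nonempty. Since only nonempty sets are compared, $A$ and all minimizing sequences are understood to lie in $\operatorname{dom}F=\{x:F(x)\neq\emptyset\}$. We study the problem
$$(P_{L,A})\qquad \min\nolimits_L F(x)\quad\text{subject to } x\in A .$$

**Definition 2.2** [8] A point $v\in A$ is a $u$-minimal solution of $(P_{L,A})$ if $F(x)\sim^uF(v)$ whenever $x\in A$ and $F(x)\preccurlyeq^u_LF(v)$.

The set of these solutions is denoted by $S=\mathrm{Min}_L(A,F)$ and, as in [3], is assumed to be nonempty. For $v\in S$ we put
$$\varphi_v(x)=\mathcal D_{F(v)-L}(F(x)),$$
and we write $\operatorname{argmin}(A,\varphi_v)$ for the set of minimizers of $\varphi_v$ on $A$.

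## 3 *LP* well-posedness of $(P_{L,A})$

In this section we recall the two notions, determine the scalar minimizers and prove the theorem. We then examine its assumptions.

**Definition 3.1** [3] A sequence $(x_n)$ is LP minimizing in the set sense if there are $v_n\in S$ and $\epsilon_n\ge0$ with $\epsilon_n\to0$ such that, for all $n$,
$$x_n\in A+B(0,\epsilon_n),\qquad F(x_n)\subseteq F(v_n)-L+\epsilon_n\bar B. \tag{2}$$
The problem is LP well-posed in the set sense if each such sequence has a subsequence with $d(x_{n_k},S)\to0$.

**Definition 3.2** [3] A sequence $(x_n)$ is LP minimizing in the scalar sense with respect to a sequence $(v_n)$ in $S$ if there are $\epsilon_n\ge0$ with $\epsilon_n\to0$ such that, for all $n$,
$$x_n\in A+B(0,\epsilon_n),\qquad \varphi_{v_n}(x_n)\le\epsilon_n. \tag{3}$$
The problem is LP well-posed in the scalar sense if each such sequence $((x_n,v_n))$ has a cluster point $(\hat x,\hat v)$ with $\hat v\in S$ and $\hat x\in\operatorname{argmin}(A,\varphi_{\hat v})$.

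The condition $\hat v\in S$ is implicit in [3], where the scalar problem is defined only at minimal solutions. It holds automatically when $S$ is compact.

**Lemma 3.1** *Let $v\in S$ and let $F(v)$ be $(-L)$-closed. Then*
$$\operatorname{argmin}(A,\varphi_v)=\{x\in A:F(x)\preccurlyeq^u_LF(v)\}\subseteq S .$$

*Proof* Put $C=F(v)-L$ and $T=\{x\in A:F(x)\subseteq C\}$. Since $C$ is closed, (1) gives $T=\{x\in A:\varphi_v(x)\le0\}$. This sublevel set contains $v$, so the equality follows once $\varphi_v$ is shown to be constant on $T$.

Let $x\in T$. Minimality of $v$ gives $F(x)-L=C$. Also $C^c+L=C^c$, because $0\in L$ and $C-L=C$. Therefore
$$C^c-F(x)=C^c+L-F(x)=C^c-C. \tag{4}$$
As $F(x)\subseteq C$, we obtain
$$\varphi_v(x)=-\inf_{y\in F(x)}d(y,C^c)=-d\big(0,C^c-F(x)\big)=-d(0,C^c-C),$$
which does not depend on $x$. Finally, $F(x)\sim^uF(v)$, so $x$ is minimal by transitivity. Thus $T\subseteq S$. □

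We now prove the main result. It contains Theorem 3.1 of [3].

**Theorem 3.1** *Suppose that $F(v)$ is $(-L)$-closed for every $v\in S$.*

*(i) If $(P_{L,A})$ is LP well-posed in the scalar sense, then it is LP well-posed in the set sense.*

*(ii) The converse holds if $S$ is compact and $F(u)\sim^uF(v)$ for all $u,v\in S$.*

*Proof* By (1), condition (2) implies (3), and (3) implies (2) with $\epsilon_n+1/n$ in place of $\epsilon_n$. So both definitions concern the same sequences $((x_n,v_n))$, which we call minimizing. By Lemma 3.1, well-posedness in the scalar sense means that every minimizing sequence has a cluster point in
$$E=\{(x,v)\in S\times S:F(x)\preccurlyeq^u_LF(v)\}.$$

(i) A cluster point in $E\subseteq S\times S$ gives a subsequence with $d(x_{n_k},S)\to0$.

(ii) Here $E=S\times S$ is compact. Given a minimizing sequence, well-posedness in the set sense provides a subsequence and points $u_k\in S$ with $\|x_{n_k}-u_k\|\to0$. The sequence $((u_k,v_{n_k}))$ has a cluster point in $E$, and this is also a cluster point of $((x_n,v_n))$. □

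The compactness required in (ii) is in fact necessary.

**Corollary 3.1** *Suppose that $F(v)$ is $(-L)$-closed and $F(u)\sim^uF(v)$ for all $u,v\in S$. Then $(P_{L,A})$ is LP well-posed in the scalar sense if and only if it is LP well-posed in the set sense and $S$ is compact.*

*Proof* By Theorem 3.1, it remains to show that well-posedness in the scalar sense makes $S$ compact. Any sequence $(v_n)$ in $S$ satisfies (3) with $x_n=v_n$ and $\epsilon_n=1/n$, and so it has a cluster point in $S$. □

**Remark 3.1** (i) The $(-L)$-properness assumed in [3] excludes only the degenerate case $C=Y$. The proof of Lemma 3.1 needs no separate treatment of this case: all the sets in (4) are then empty and $\varphi_v\equiv-\infty$.

(ii) The term $1/n$ is needed because distances need not be attained. In $Y=l^2$ with the standard basis $(e_k)$, the set $M=\{(1+1/k)e_k:k\ge1\}$ is closed and $\mathcal D_M(\{0\})=1$, but $0\notin M+\bar B$. Thus the implication $\mathcal D_M(N)\le r\Rightarrow N\subseteq M+r\bar B$, stated for closed $M$ in Lemma 2.1(i) of [3], can fail. The proof above shows that this does not affect the theorem.

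The first example shows that $(-L)$-closedness cannot be omitted from Theorem 3.1(i).

**Example 3.1** Let $X=Y=\mathbb R$, $L=\mathbb R_+$, $A=\{0,1\}$ and
$$F(x)=\begin{cases}(-\infty,0), & \text{if } x=0,\\ (-\infty,0], & \text{if } x\ne0.\end{cases}$$
Then $S=\{0\}$ and $\varphi_0\equiv0$, so $\operatorname{argmin}(A,\varphi_0)=A$. Every LP minimizing sequence $(x_n)$ has a cluster point in $A$, and hence the problem is LP well-posed in the scalar sense. However, $x_n=1$ satisfies (2) with $v_n=0$ and $\epsilon_n=1/n$, while $d(x_n,S)=1$. So the problem is not LP well-posed in the set sense.

The second example, a reduced form of Example 3.2 of [3], shows that the equivalence condition cannot be omitted from Theorem 3.1(ii).

**Example 3.2** Let $X=\mathbb R$, $Y=\mathbb R^2$, $L=\mathbb R^2_+$, $A=\{0,1\}$ and
$$F(x)=\begin{cases}\{(1,0)\}, & \text{if } x=1,\\ \{(0,1)\}, & \text{if } x\ne1.\end{cases}$$
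All values are $(-L)$-closed and $S=A$ is compact. Since (2) forces $d(x_n,A)\to0$, the problem is LP well-posed in the set sense. The points $x_n=1+1/n$ satisfy (3) with $v_n=0$ and $\epsilon_n=2/n$, but they converge to $1\notin\operatorname{argmin}(A,\varphi_0)=\{0\}$. So the problem is not LP well-posed in the scalar sense.
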